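# Tight Cost and Fairness Guarantees for Equal-Opportunity Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal-Opportunity Ranking (EOR) asks that every prefix of a ranking contain nearly the same fraction of each group's expected relevant candidates. Rastogi and Joachims gave a greedy algorithm for this task, with a bound $\delta_{max}$ on its unfairness and a bound on its excess cost. We determine the best worst-case guarantee of this kind. For $G$ groups and any tolerance $\tau\ge\delta_{max}$, we compute in time $O(n\log n)$ a ranking that is $\tau$-fair at every prefix. For all $k$ at once, its top $k$ contains at most $G-1$ fewer expected relevant candidates than the best $\tau$-fair selection of size $k$. Neither the constant $G-1$ nor the threshold $\delta_{max}$ can be lowered. In contrast, the greedy algorithm can lose a number of candidates linear in $n$, and its published cost bound fails for three groups. Our guarantee is one end of a tight trade-off. At the other end, a slack of one candidate per group removes the excess cost entirely.

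## 1 Introduction

A ranking that guides human review must serve a reviewing budget that is not known in advance. Rastogi and Joachims [9] showed that ranking by predicted relevance can shut out a group whose predictions are less certain. Their remedy, EOR, balances the fraction of expected relevant candidates that each prefix takes from each group. This paper asks how close one such ranking can come to the best fair selection at every budget.

An example shows what is at stake. Group A has 1200 applicants who are certain to be qualified. Group B has one such applicant, and 1200 others who are each qualified with probability $1/1200$. The strong applicant carries half of B's expected relevance, so in every ranking the two fractions differ by at least $1/4$ at some prefix. The greedy algorithm of [9] never exceeds $1/4$, and its top 901 contains about 701 qualified applicants in expectation. Another ranking also never exceeds $1/4$, and all of its top 901 are qualified.

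We make the following contributions.

- A **cost guarantee of $G-1$ candidates**, independent of the group sizes. It holds at every prefix and every tolerance $\tau\ge\delta_{max}$, even against randomized selections (Theorems 5.1 and 6.1). For two groups, our ranking costs no more than the greedy one at any prefix. For more groups, our bound replaces the cost claim of [9, Theorem 6.1], to which we give a counterexample.
- A **trade-off between cost and fairness**. A slack of $\theta\in[0,1]$ candidates per group lowers the loss to $(1-\theta)(G-1)$. We also obtain the optimal fairness bound for any number of groups, and a randomized policy that is exactly optimal at every prefix (Propositions 6.2 and 6.3).
- **Matching lower bounds** for all rankings. The constant $(1-\theta)(G-1)$ is optimal for every $G$ and $\theta$, and so is the range of tolerances in which it holds (Theorems 7.1 and 7.2).

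A decision maker can therefore choose a tolerance, commit to one ranking, and lose little by not knowing the budget. As in [9], we assume disjoint groups and probabilities that are calibrated within groups.

## 2 Related Works

*Fairness in Rankings under Uncertainty*: Singh, Kempe and Joachims [12] study individual fairness when relevance is uncertain. The closest work to ours is [9], from which we take the model, the EOR criterion, the cost, and the idea of bounding the cost by linear programming duality. We know of no later improvement of its guarantees. Rodolfa et al. [10] balance recall by sorting individuals on their cumulative recall within their group.

*Fairness in Rankings and Selection Processes*: Group-specific thresholds are the standard way to achieve equal opportunity [7]. Bachmat and Livni Navon [1] study the price of equal opportunity at a given capacity. FA\*IR [15] and Celis, Straszak and Vishnoi [5] constrain all prefixes through prescribed bounds on group counts. Our two-group algorithm shares their idea of taking the best feasible candidate. EOR instead constrains relevance-weighted shares relative to one another, so the common level of the shares must also be optimized.

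*Apportionment and Parametric Optimization*: One special case of Algorithm 2 is a weighted form of Webster's method [2], and chairman assignment [13, 8] is a related problem of balancing prefixes. Our analysis uses Lagrangian relaxation [6] and the monotonicity of maximizers in a parameter [14]. Proposition 6.2 uses the bottleneck exchange argument for antimatroids [4]. Proposition 6.3 uses the Birkhoff–von Neumann decomposition [3], as Singh and Joachims [11] do for exposure.

The new ingredient is a rounding of the whole path of Lagrangian optima into one ranking, whose loss matches a lower bound.

## 3 Excess Cost of Greedy EOR Rankings

There are $n$ candidates with relevance probabilities $1\ge p_1\ge\dots\ge p_n>0$, partitioned into $G\ge2$ nonempty groups. For a group $g$ and a candidate $i\in g$, let

$$N_g=\sum_{j\in g}p_j,\qquad N=\sum_g N_g,\qquad q_i=\frac{p_i}{N_g},\qquad a_g=\max_{j\in g}q_j .$$

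A *selection* is a vector $y\in[0,1]^n$ of inclusion probabilities, and a set is identified with its indicator vector. The size, utility, group shares and disparity of $y$ are

$$|y|=\sum_i y_i,\quad U(y)=\sum_i p_iy_i,\quad x_g(y)=\sum_{i\in g}q_iy_i,\quad \delta(y)=\max_g x_g(y)-\min_g x_g(y).$$

The cost to the decision maker, or *principal*, is $1-U(y)/N$. We call $y$ *$\tau$-fair* if $\delta(y)\le\tau$. We write $\sigma_k$ for the top-$k$ set of a ranking $\sigma$. A set is *order-preserving* if it takes an initial segment of each group in index order. A ranking is order-preserving if all its prefixes are.

The greedy ranking $\sigma^{EOR}$ of [9] considers the first unranked candidate of each group and appends one that minimizes the disparity. Theorems 5.2 and 6.1 of [9] show that $\delta(\sigma_k^{EOR})\le\delta_{max}$, where

$$\delta_{max}=\tfrac12(a_A+a_B)\ \text{ for two groups } A,B,\qquad \delta_{max}=\max_g a_g\ \text{ for } G\ge3 .$$

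The cost guarantee of [9] compares $\sigma_k^{EOR}$ with the best $\delta(\sigma_k^{EOR})$-fair set of size $k$. It bounds the excess cost by $\phi\,\delta(\sigma_k^{EOR})\le\phi\,\delta_{max}$, where

$$\phi=\frac{2}{(G-1)N}\sum_{\{A,B\}}\frac{|p_A-p_B|}{q_A+q_B}.$$

The sum runs over pairs of groups. The values $p_A,q_A$ belong to the last selected member of $A$, or to its first member if none is selected.

### 3.1 Illustrative Example

Replace 1200 in the introductory example by any multiple $M$ of 12. The greedy algorithm takes $M/4$ members of A, then the strong member of B, then $M/4$ more members of A. Both shares are now $1/2$, and the algorithm repeats the pattern B, A, B.

At $k=3M/4+1$ its utility is $7M/12+7/6$. The set of $3M/4$ members of A and the strong member of B is $1/4$-fair and has utility $3M/4+1$. The difference is $(M-1)/6$, although $1/4<\delta_{max}$.

This is consistent with the two-group theorems of [9]. Their benchmark shrinks with the disparity of the greedy prefix, which is zero at this $k$. We compare with everything that the tolerance allows.

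### 3.2 A Counterexample with Three Groups

The multi-group cost bound of [9] fails even against its own benchmark. Let A and B each have one candidate with probability 1, and let C have ten candidates with probability $0.1$.

The greedy top 6 lies entirely in C, since adding A or B would raise the disparity to 1. It has disparity $0.6$ and cost $0.8$. The set consisting of A, B and four members of C has disparity $0.6$ and cost $0.2$. The excess cost is thus $0.6$, whereas $\phi\,\delta(\sigma_6^{EOR})=18/55$ and $\phi\,\delta_{max}=6/11$.

The proof of [9, Theorem 6.1] defines one dual variable by $G$ expressions that are asserted to be equal. They agree when $G=2$, but here they give $13/66$ for A and $4/66$ for C. The fairness bound in that theorem is unaffected.

## 4 Cost Benchmark and Fairness Criterion

### 4.1 Loss to the Principal

For a tolerance $\tau\in[0,1]$, define

$$\mathrm{OPT}_k(\tau)=\max\{U(y): y\in[0,1]^n,\ |y|=k,\ \delta(y)\le\tau\},\qquad \mathrm{Loss}_k(\sigma,\tau)=\mathrm{OPT}_k(\tau)-U(\sigma_k).$$

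The uniform lottery is always feasible. The benchmark is chosen separately for each $k$, and it includes all $\tau$-fair sets and all policies that are $\tau$-fair in expectation. The loss counts expected relevant candidates, and dividing it by $N$ gives the excess cost.

Moving $y$ toward the all-ones vector does not lower $U$ or raise $\delta$. Hence $|y|=k$ may be relaxed to $|y|\le k$. Candidates with $p_i=0$ therefore do not help the benchmark, and can be appended to the end of our rankings.

Our bounds use the local quantity

$$\Delta_k=\Big[\max_{i\notin\sigma_k}p_i-\min_{i\in\sigma_k}p_i\Big]_+\le1,\qquad \Delta_n=0 ,$$

where $[z]_+=\max(z,0)$.

### 4.2 EOR Criterion with Slack

**Definition 4.1 ($(\tau,\theta)$-Fair Ranking).** For $\tau,\theta\in[0,1]$, a ranking $\sigma$ is *$(\tau,\theta)$-fair* if, for all $k$ and all groups $g\ne h$,

$$|x_g(\sigma_k)-x_h(\sigma_k)|\le\tau+\theta(a_g+a_h).$$

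At $\theta=0$ this is exactly the $\tau$-EOR fairness of [9]. A positive $\theta$ gives each group a slack of $\theta$ times the share of its best candidate.

## 5 Computing Near-Optimal EOR Rankings

For two groups, it suffices to take the best candidate that the tolerance permits.

> **Algorithm 1 (Two groups).**
>
> **Input:** groups $A,B$ and parameters $\tau,\theta$.
>
> 1. Set $\bar\delta=\tau+\theta(a_A+a_B)$.
> 2. Consider the first unranked candidate of each group. Among those whose addition leaves the prefix $\bar\delta$-fair, append the one with the smaller index.
> 3. Repeat step 2 until all candidates are ranked.

**Theorem 5.1 (Global Cost and Fairness Guarantee for Two Groups).** Let $G=2$, and let $\tau,\theta\in[0,1]$ satisfy $\tau\ge(1-2\theta)\delta_{max}$. In time $O(n\log n)$, Algorithm 1 returns an order-preserving $(\tau,\theta)$-fair ranking $\sigma$ with

$$\mathrm{Loss}_k(\sigma,\tau)\le(1-\theta)\Delta_k\qquad\text{for all }k .$$

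Moreover, each $\sigma_k$ maximizes $U$ among the order-preserving $\bar\delta$-fair sets of size $k$. In particular, $U(\sigma_k)\ge U(\sigma_k^{EOR})$.

*Proof Sketch:* The feasible numbers of members of A in the top $k$ form an interval. Its endpoints and the unconstrained optimum each grow by 0 or 1 with $k$, so the constrained optima are nested. If a fractional selection is better, it lies less than $1-\theta$ of an exchange away. The complete proof is in Appendix B. ∎

## 6 Extension to $G$ Groups

A selection is $\tau$-fair exactly when all its shares lie in a common window $[t,t+\tau]$. Our algorithm slides this window from left to right and decides at which position each candidate enters.

Lay out each group on $[0,1]$ in index order, so that $i\in g$ occupies $[l_i,u_i]$ with

$$l_i=\sum_{j\in g,\ j<i}q_j,\qquad u_i=l_i+q_i .$$

Let $\mathrm{clip}(z,\alpha,\beta)$ be the point of $[\alpha,\beta]$ nearest to $z$. Then $f_i(t)=\mathrm{clip}((t-l_i)/q_i,0,1)$ is the fraction of candidate $i$ that lies to the left of $t$. For $\lambda\ge0$ and $t\in[0,1-\tau]$, define

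$$H_\lambda(t)=\sum_i[p_i-\lambda]_+f_i(t+\tau)-\sum_i[\lambda-p_i]_+f_i(t). \tag{1}$$

This is the best net utility within the window when each review has price $\lambda$ (Lemma C.1).

> **Algorithm 2 ($G$ groups).**
>
> **Input:** the groups and parameters $\tau,\theta$.
>
> 1. For each $i$, let $s_i$ be the smallest maximizer of $H_{p_i}$ on $[0,1-\tau]$.
> 2. Set $e_i=u_i-\theta q_i-\tau$ and $d_i=l_i+\theta q_i$.
> 3. Rank by increasing $\kappa_i=\mathrm{clip}(s_i,e_i,d_i)$, breaking ties by increasing index.

The principal would like candidate $i$ to enter at position $s_i$. For fairness, we let the candidate enter no earlier than $e_i$ and no later than $d_i$.

**Theorem 6.1 (Global Cost and Fairness Guarantee for $G$ Groups).** Let $G\ge3$, and let $\tau,\theta\in[0,1]$ satisfy $\tau\ge(1-2\theta)\delta_{max}$. Using $O(n\log n)$ arithmetic operations and comparisons, Algorithm 2 returns an order-preserving $(\tau,\theta)$-fair ranking $\sigma$ with

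$$\mathrm{Loss}_k(\sigma,\tau)\le(1-\theta)(G-1)\Delta_k\qquad\text{for all }k .$$

*Proof Sketch:* The key of the last candidate in a prefix determines a window, and clipping keeps each share within $\theta a_g$ of it. This window is optimal at some price. At that price, each group contributes at most one term to the duality gap, from a candidate at an edge of the window. After an adjustment of the price, each term is at most $(1-\theta)\Delta_k$, and two particular groups together contribute no more than that. The complete proof is in Appendix C.1. ∎

Let $a_{(1)}\ge a_{(2)}$ be the two largest values of $a_g$. Theorems 5.1 and 6.1 give the following for every $G\ge2$.

| Parameters | Disparity at most | Benchmark | Loss at most |
|---|---|---|---|
| $\theta=0,\ \tau\ge\delta_{max}$ | $\tau$ | $\tau$-fair | $G-1$ |
| $\theta=\frac12,\ \tau=0$ | $\frac12(a_{(1)}+a_{(2)})$ | exactly fair | $(G-1)/2$ |
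| $\theta=1$, any $\tau$ | $\tau+a_{(1)}+a_{(2)}$ | $\tau$-fair | $0$ |

In the second row, Algorithm 2 sorts by the midpoints of the intervals, as Webster's method does. This row improves the multi-group fairness bound $a_{(1)}$ of [9] by a factor of up to two. The improvement carries over to the greedy algorithm.

**Proposition 6.2 (Fairness of the Greedy Ranking).** Under any tie-breaking, $\sigma^{EOR}$ minimizes $\max_k\delta(\sigma_k)$ over order-preserving rankings. Hence $\delta(\sigma_k^{EOR})\le\frac12(a_{(1)}+a_{(2)})$ for all $G$ and $k$.

Randomization attains the benchmark exactly, at all budgets at once.

**Proposition 6.3 (Optimal Ranking Policy).** For every $G\ge2$ and $\tau\in[0,1]$, one can compute in polynomial time a distribution over $(\tau,1)$-fair rankings whose top-$k$ inclusion probabilities $y^k$ satisfy $\delta(y^k)\le\tau$ and $U(y^k)=\mathrm{OPT}_k(\tau)$ for all $k$.

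At $\tau=0$, this policy has the least cost at every $k$ among all policies that satisfy the fairness axiom of [9]. The two propositions are proved in Appendices C.2 and C.3.

## 7 Tightness of the Guarantees

The following bounds apply to all rankings, order-preserving or not.

### 7.1 Can the loss be smaller?

**Theorem 7.1 (Optimality of the Constant).** For every $G\ge2$ and $\varepsilon\in(0,1)$, there is an instance with $\delta_{max}\le\varepsilon$ and the following property. For all $\tau\in[0,1-\varepsilon]$ and $\theta\in[0,1]$, every $(\tau,\theta)$-fair ranking $\sigma$ satisfies

$$\max_k \mathrm{Loss}_k(\sigma,\tau)\ge(1-\theta)(G-1)-\varepsilon .$$

If $\tau\ge\delta_{max}$, this holds even when the benchmark is restricted to sets.

*Proof Sketch:* One group has many weak candidates, and its share caps the shares of the others. Just before another group receives a candidate, it must be almost $1-\theta$ candidates below its cap. Rapidly increasing group sizes force this to happen in $G-1$ groups at once. The complete proof is in Appendix D.1. ∎

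### 7.2 Can the tolerance be smaller?

**Theorem 7.2 (Optimality of the Threshold).**

(a) Suppose groups $A$ and $B$ have odd coprime sizes, and probabilities are constant within each of them. Then every ranking has a prefix with $|x_A-x_B|\ge\frac12(a_A+a_B)$. For $G=2$, such an instance has no $(\tau,\theta)$-fair ranking when $\tau<(1-2\theta)\delta_{max}$.

(b) For every $G\ge3$ and integer $M\ge2$, there is an instance with $\delta_{max}=1/2$, $N=2+GM/2$ and the following property. Suppose $\eta=(1-2\theta)\delta_{max}-\tau\ge2/M$. Then every $(\tau,\theta)$-fair ranking has a prefix that loses at least $\eta M/4-3/2$ against a $\tau$-fair set of the same size.

*Proof Sketch:* Part (a) is a standard residue argument. In part (b), one candidate carries half of a group's relevance. To admit that candidate, all other shares must come closer together than the benchmark requires. The complete proof is in Appendix D.2. ∎

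Part (a) also shows that the bound of Proposition 6.2 is attained for every $G$, by adding groups with smaller $a_g$. In part (b) with $\theta=0$ and $1/4<\tau<1/2$, fair rankings exist for large $M$. Each of them loses a constant fraction of the total relevance at some prefix.

## 8 Conclusion

At any tolerance of at least $\delta_{max}$, one EOR-fair ranking comes within $G-1$ expected relevant candidates of the best fair selection at every budget. The constant, the threshold and the trade-off with slack are optimal in the worst case. Two questions remain open. The first is whether a comparable guarantee holds for overlapping groups. The second is the exact trade-off for $G\ge3$ and $0<\theta<1$ when the pairwise slack of Definition 4.1 is replaced by one common slack.

## 9 Ethical Considerations

Our algorithms use the whole tolerance when doing so benefits the principal. A given prefix can therefore be less balanced than the greedy one, and the same group can stay at the bottom of the window for many positions. The tolerance should be set with this in mind. The guarantees concern expected relevance under the model, and they do not correct miscalibration or biased human review.

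## A Notation Summary

| Symbol | Meaning |
|---|---|
| $p_i,\ q_i$ | relevance probability of $i$, and its share of its group |
| $N_g,\ a_g$ | expected relevance of group $g$, and its largest $q_i$ |
| $U,\ x_g,\ \delta$ | utility, share of group $g$, disparity |
| $\tau,\ \theta$ | tolerance and slack |
| $[l_i,u_i],\ f_i(t)$ | interval of $i$, and the fraction of it to the left of $t$ |
| $s_i,\ e_i,\ d_i,\ \kappa_i$ | preferred, earliest, latest and actual entry position |

## B Proofs for Two Groups

We use the following fact here and in Appendix C.

**(F)** Among selections within group $g$ that have share $x$, the vector $(f_i(x))_{i\in g}$ has the least size, because it takes the largest $q_i$ first. All these selections have utility $N_gx$.

### B.1 Proof of Theorem 5.1

The hypothesis is equivalent to $\bar\delta\ge\delta_{max}$. Let $n_g$ be the size of group $g$. Let $F_g(z)$ be the share of its first $z$ members, interpolated linearly for real $z\in[0,n_g]$. On $J_k=[\max(0,k-n_B),\min(k,n_A)]$, define

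$$D_k(z)=F_A(z)-F_B(k-z),\qquad V_k(z)=N_AF_A(z)+N_BF_B(k-z).$$

The function $D_k$ is increasing, with slope at most $a_A+a_B=2\delta_{max}$. It is nonpositive at the left end of $J_k$ and nonnegative at the right end. An integer nearest to its zero therefore has $|D_k|\le\delta_{max}$. So the integers in $J_k$ with $|D_k|\le\bar\delta$ form a nonempty range $L_k,\dots,R_k$.

The function $V_k$ is concave and is maximized at $m_k=|A\cap\{1,\dots,k\}|$. Hence a best order-preserving $\bar\delta$-fair set of size $k$ takes

$$j_k=\mathrm{clip}(m_k,L_k,R_k)$$

members of $A$.

**The algorithm selects these sets.** We use induction, starting from $j_0=0$. Suppose $\sigma_k$ has $j_k$ members of $A$. By Lemma B.1, $j_{k+1}\in\{j_k,j_k+1\}$, so a feasible extension exists. If only one extension is feasible, it gives $j_{k+1}$.

If both are feasible, then $j_{k+1}=j_k+1$ exactly when $m_{k+1}\ge j_k+1$. This holds exactly when member $j_k+1$ of $A$ has a smaller index than member $k-j_k+1$ of $B$, which is the algorithm's rule.

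This proves fairness and optimality among order-preserving sets. The comparison with $\sigma^{EOR}$ follows because its prefixes are order-preserving and $\delta_{max}$-fair. After sorting, each step takes constant time.

**Loss.** Take a selection that attains $\mathrm{OPT}_k(\tau)$. By (F), filling each group in index order achieves the same shares with size at most $k$. Move the pair of shares along the segment toward $(1,1)$, still filling in order, until the size is $k$. The utility does not fall and the disparity does not rise. Thus $\mathrm{OPT}_k(\tau)=V_k(z)$ for some $z\in J_k$ with $|D_k(z)|\le\tau$.

Put $j=j_k$. If $V_k(z)\le V_k(j)$ there is nothing to prove. Otherwise, by the symmetry between the groups, assume $z>j$. Concavity gives $m_k>j$. Hence $j=R_k$ and $j+1\in J_k$, so

$$D_k(j+1)-D_k(z)>\bar\delta-\tau=\theta(a_A+a_B).$$

The bound on the slope of $D_k$ gives $j+1-z>\theta$. On $[j,j+1]$, the slope of $V_k$ is the probability of an unselected member of $A$ minus that of a selected member of $B$. This is at most $\Delta_k$, so $V_k(z)-V_k(j)\le(1-\theta)\Delta_k$. ∎

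**Lemma B.1.** For $0\le k<n$, we have $j_{k+1}-j_k\in\{0,1\}$.

*Proof.* Note that $R_k$ is the largest integer in $J_k$ with $D_k\le\bar\delta$.

If $R_k\in J_{k+1}$, then $D_{k+1}(R_k)\le D_k(R_k)\le\bar\delta$. Otherwise $R_k<\min J_{k+1}$. In both cases $R_k\le R_{k+1}$.

Next put $z=R_{k+1}-1$. If $z\in J_k$, then $D_k(z)\le D_{k+1}(z+1)\le\bar\delta$. Otherwise $z<\min J_k$. In both cases $z\le R_k$.

So $R_k$ has increments in $\{0,1\}$. Exchanging the groups gives the same for $k-L_k$, and hence for $L_k$. It also holds for $m_k$. Finally, $j_k$ is the median of these three integers. The median is nondecreasing in each argument, and it grows by 1 when all arguments do. ∎

## C Proofs for $G$ Groups

### C.1 Proof of Theorem 6.1

**The ranking is order-preserving.** The hypothesis gives $d_i-e_i=\tau-(1-2\theta)q_i\ge0$, so $\kappa_i$ is defined. Since $e_i\le1-\tau$, $d_i\ge0$ and $s_i\in[0,1-\tau]$, we have $\kappa_i\in[0,1-\tau]$.

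Both $e_i+\tau$ and $d_i$ lie in $[l_i,u_i]$. Hence $e_i$ and $d_i$ are nondecreasing in $i$ within a group. The same holds for $s_i$ by Lemma C.2, and therefore for $\kappa_i$. Ties are broken by index, so the ranking is order-preserving.

Now fix $S=\sigma_k$ with $1\le k<n$, since the case $k=n$ is trivial. Let $j$ be the last ranked candidate of $S$, and let $t=\kappa_j$.

**Fairness.** If $i$ is the last selected member of group $g$, then $e_i\le\kappa_i\le t$. Hence $x_g(S)=u_i\le t+\tau+\theta a_g$. This bound also holds if no member is selected.

If $i$ is the first unselected member of group $h$, then $d_i\ge\kappa_i\ge t$. Hence $x_h(S)=l_i\ge t-\theta a_h$. This bound also holds if all members are selected. Subtracting the two bounds proves $(\tau,\theta)$-fairness.

**Loss.** Let $p^-=\min_{i\in S}p_i$ and $p^+=\max_{i\notin S}p_i$. If $p^+\le p^-$, then $S$ maximizes $U$ among all selections of size $k$, and we are done. Assume $p^+>p^-$, so that $\Delta_k=p^+-p^-$. Define

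$$E(\lambda,s)=\sum_{i\notin S}[p_i-\lambda]_+f_i(s+\tau)+\sum_{i\in S}[\lambda-p_i]_+\big(1-f_i(s)\big).$$

Lemma C.3 gives a price $\lambda\in[p^-,p^+]$ with three properties:

1. $\mathrm{Loss}_k(\sigma,\tau)\le E(\lambda,t)$.
2. If $i\notin S$ and $p_i>\lambda$, then $t\le e_i$.
3. If $i\in S$ and $p_i<\lambda$, then $d_i\le t$.

By property 2, a nonzero term in the first sum of $E(\lambda,t)$ has $l_i<t+\tau\le u_i-\theta q_i$. Each group has at most one such term, and its value is at most $(1-\theta)(p^+-\lambda)$.

By property 3, a nonzero term in the second sum has $l_i+\theta q_i\le t<u_i$. Each group has at most one such term, and its value is at most $(1-\theta)(\lambda-p^-)$.

Since $S$ is order-preserving, no group has terms of both kinds. So every group contributes at most $(1-\theta)\Delta_k$.

Choose a group with a selected candidate of probability $p^-$. Its unselected members have probability at most $p^-\le\lambda$, so it has no term of the first kind. Likewise, a group with an unselected candidate of probability $p^+$ has no term of the second kind. These two groups are distinct, because $p^+>p^-$ and $S$ is order-preserving. Together they contribute at most

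$$(1-\theta)(\lambda-p^-)+(1-\theta)(p^+-\lambda)=(1-\theta)\Delta_k .$$

Adding the other $G-2$ groups gives $E(\lambda,t)\le(1-\theta)(G-1)\Delta_k$.

**Running time.** Each $H_\lambda$ is concave by Lemma C.1. It is also piecewise linear, with breakpoints among the $4n$ numbers $l_r,u_r,l_r-\tau,u_r-\tau$. Sort those that lie in $[0,1-\tau]$, together with the two endpoints.

Since $s_1\le\dots\le s_n$, one sweep from $t=0$ finds all $s_i$. For $i=1,\dots,n$, advance $t$ to the next breakpoint as long as $t<1-\tau$ and the right slope of $H_{p_i}$ at $t$ is positive. That slope is

$$\sum_{r\in W}\frac{p_r}{q_r}-p_i\sum_{r\in W}\frac1{q_r},\qquad W=\{r\le i: l_r\le t+\tau<u_r\}\cup\{r>i: l_r\le t<u_r\}.$$

A candidate $r$ enters or leaves $W$ only at its four breakpoints or when $i$ reaches $r$. Maintaining the two sums thus takes $O(n)$ operations in total, and sorting dominates the running time. ∎

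The next two lemmas hold for all $G\ge2$ and $\tau\in[0,1]$.

**Lemma C.1.** For $\lambda\ge0$ and $t\in[0,1-\tau]$,

$$H_\lambda(t)=\max\{U(y)-\lambda|y| : y\in[0,1]^n,\ t\le x_g(y)\le t+\tau\text{ for all }g\}.$$

Consequently, $H_\lambda$ is concave and $\mathrm{OPT}_k(\tau)\le\lambda k+\max_tH_\lambda(t)$.

*Proof.* The maximization splits over the groups. By (F), the best value in group $g$ at share $x$ is $\sum_{i\in g}(p_i-\lambda)f_i(x)$. Let $b$ be the total share of the members with $p_i>\lambda$. The value increases for $x\le b$ and is nonincreasing afterwards. It is therefore maximized over the window at $x=\mathrm{clip}(b,t,t+\tau)$.

If $p_i>\lambda$, then either $x=t+\tau$ or $u_i\le b\le x\le t+\tau$. In both cases $f_i(x)=f_i(t+\tau)$. If $p_i\le\lambda$, then either $x=t$ or $t\le x\le b\le l_i$. In both cases $f_i(x)=f_i(t)$. Summing over all candidates gives (1).

Concavity follows because the objective is linear and the constraints are jointly linear in $(y,t)$. The last claim follows because the shares of any $\tau$-fair selection lie in a window with $t\in[0,1-\tau]$. ∎

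Put $p_0=p_1$, $p_{n+1}=p_n$, $s_0=0$ and $s_{n+1}=1-\tau$. By (1), $H_{p_1}$ is nonincreasing and $H_{p_n}$ is nondecreasing. Thus $s_i$ maximizes $H_{p_i}$ for all $0\le i\le n+1$.

**Lemma C.2.**

(a) Let $t$ maximize $H_\lambda$. Then $H_{\lambda'}$ has a maximizer $\ge t$ if $\lambda'\le\lambda$, and a maximizer $\le t$ if $\lambda'\ge\lambda$. In particular, $s_0\le s_1\le\dots\le s_{n+1}$.

(b) If $0\le m\le n$ and $s_m\le t\le s_{m+1}$, then $t$ maximizes $H_\lambda$ for some $\lambda\in[p_{m+1},p_m]$.

*Proof.* (a) If $\lambda'\le\lambda$, then (1) shows that $H_{\lambda'}-H_\lambda$ is nondecreasing. For $s\le t$ we get

$$H_{\lambda'}(t)-H_{\lambda'}(s)\ge H_\lambda(t)-H_\lambda(s)\ge0 .$$

So $H_{\lambda'}$ has a maximizer $\ge t$. The case $\lambda'\ge\lambda$ is symmetric, and it shows that the smallest maximizer is nonincreasing in the price.

(b) The function $\lambda\mapsto\max_{s\ge t}H_\lambda(s)-\max_{s\le t}H_\lambda(s)$ is continuous. It is nonpositive at $p_m$ and nonnegative at $p_{m+1}$, so it vanishes at some $\lambda$ between them. Then $H_\lambda$ has a maximizer $\le t$ and a maximizer $\ge t$. By concavity, $t$ is a maximizer. ∎

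**Lemma C.3.** In the proof of Theorem 6.1, some $\lambda\in[p^-,p^+]$ has properties 1–3.

*Proof.* For any $\lambda\ge0$ and any maximizer $s$ of $H_\lambda$, Lemma C.1 gives

$$\mathrm{Loss}_k(\sigma,\tau)\le H_\lambda(s)-\sum_{i\in S}(p_i-\lambda)\le E(\lambda,s). \tag{2}$$

The second inequality drops the terms with $i\in S,\ p_i\ge\lambda$ and those with $i\notin S,\ p_i\le\lambda$. All of these are nonpositive.

We compare pairs lexicographically. The pairs $(s_i,i)$ for $1\le i\le n$ increase with $i$. Let $m$ be the number of them that are at most $(t,j)$. Then $s_m\le t\le s_{m+1}$. By Lemma C.2(b), $t$ maximizes $H_{\lambda_0}$ for some $\lambda_0\in[p_{m+1},p_m]$. By (2), $\lambda_0$ has property 1.

If $i\notin S$ and $p_i>\lambda_0$, then $i\le m$, so $(s_i,i)\le(t,j)<(\kappa_i,i)$. Thus $\kappa_i>s_i$, which forces $e_i=\kappa_i\ge t$. This is property 2.

If $i\in S$ and $p_i<\lambda_0$, then $i>m$, so $(\kappa_i,i)\le(t,j)<(s_i,i)$. Thus $\kappa_i<s_i$, which forces $d_i=\kappa_i\le t$. This is property 3.

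If $\lambda_0\in[p^-,p^+]$, take $\lambda=\lambda_0$. Two cases remain.

**Case I: $\lambda_0<p^-$.** Take $\lambda=p^-$. Property 2 persists and property 3 is vacuous. The second sum of $E(\lambda,\cdot)$ vanishes, so $E(\lambda,\cdot)$ is nondecreasing. By Lemma C.2(a), $H_\lambda$ has a maximizer $s\le t$. Then (2) gives property 1.

**Case II: $\lambda_0>p^+$.** Take $\lambda=p^+$. Property 3 persists and property 2 is vacuous. The first sum vanishes, so $E(\lambda,\cdot)$ is nonincreasing. By Lemma C.2(a), $H_\lambda$ has a maximizer $s\ge t$. Then (2) gives property 1. ∎

### C.2 Proof of Proposition 6.2

Let $\rho$ be an order-preserving ranking whose prefixes are all $\gamma$-fair. We show by induction that the greedy prefixes are $\gamma$-fair. The empty prefix is.

Suppose $S=\sigma_k^{EOR}$ is $\gamma$-fair and $k<n$. Let $T$ be the shortest prefix of $\rho$ that is not contained in $S$. Then $S\cup T$ is order-preserving and has one more candidate than $S$. It is therefore one of the extensions that the greedy algorithm compares.

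Within each group, one of $S,T$ contains the other. So for all groups $g,h$,

$$x_g(S\cup T)=\max\{x_g(S),x_g(T)\}\le\max\{x_h(S),x_h(T)\}+\gamma=x_h(S\cup T)+\gamma .$$

This extension is $\gamma$-fair, and hence so is the greedy choice. For the last claim, take $\rho$ from Theorem 5.1 or 6.1 with $\tau=0$ and $\theta=1/2$. ∎

### C.3 Proof of Proposition 6.3

Let $y(m,t)$ have coordinates $f_i(t+\tau)$ for $i\le m$ and $f_i(t)$ for $i>m$. By (1),

$$U(y(m,t))-\lambda|y(m,t)|=H_\lambda(t)\qquad\text{for all }\lambda\in[p_{m+1},p_m].$$

We build a path. For $m=0,\dots,n$, follow $y(m,t)$ as $t$ runs from $s_m$ to $s_{m+1}$. Join consecutive pieces by the segment from $y(m-1,s_m)$ to $y(m,s_m)$. The path is continuous and coordinatewise nondecreasing. It runs from the zero vector to the all-ones vector and has $O(n)$ linear pieces.

Each point $y$ on the path has a position $t$ with $f_i(t)\le y_i\le f_i(t+\tau)$ for all $i$, so it is $\tau$-fair. It also satisfies $U(y)-\lambda|y|=\max H_\lambda$ for some $\lambda\ge0$. On the pieces $y(m,\cdot)$ this follows from Lemma C.2(b), and on the joining segments it holds with $\lambda=p_m$. By Lemma C.1, the point $y^k$ of size $k$ attains $\mathrm{OPT}_k(\tau)$.

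The matrix $(y_i^k-y_i^{k-1})_{i,k}$ is doubly stochastic. By the Birkhoff–von Neumann theorem [3], every such matrix is a convex combination of permutation matrices, and a combination can be found in polynomial time by repeated bipartite matching. The resulting distribution over rankings has top-$k$ inclusion probabilities $y^k$.

Let $t$ be the position of $y^k$. For every ranking in the support, the top $k$ contains all $i$ with $u_i\le t$ and no $i$ with $l_i\ge t+\tau$. Its share of group $g$ thus lies in $[t-a_g,\,t+\tau+a_g]$, which gives $(\tau,1)$-fairness. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 7.1

**The instance.** Fix an integer $M\ge6G/\varepsilon$ and put $K=M^{4G}$. Each group $g<G$ has $M$ *light* candidates with probability $1-1/M$, and $M^{2g}-M+1$ *heavy* candidates with probability 1. Thus $N_g=M^{2g}$ and $a_g=1/N_g$. Group $G$ has $K$ candidates with probability $1/K$.

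We have $M^{-2}/2\le\delta_{max}\le M^{-2}\le\varepsilon$. The number $n'$ of candidates outside group $G$ is at most $M^{2G-1}$, so

$$N_g\,n'/K\le M^{-3}\qquad(g<G). \tag{3}$$

**A bad prefix.** Let $\sigma$ be $(\tau,\theta)$-fair. For $0\le b\le K$, let $S_b$ be its shortest prefix with $b$ members of group $G$. For $g<G$, put

$$z_g(b)=N_g\big(b/K+\tau-x_g(S_b)\big),\qquad T_g=K/N_g .$$

Fairness between groups $g$ and $G$ gives

$$z_g(b)\ge-\theta(1+N_g/K)\ge-\theta-M^{-3}. \tag{4}$$

Start with the interval $[2K/M,\ 2K/M+2T_1]$. Apply Lemma D.1 for $g=1,\dots,G-1$ in turn, each time inside the interval just obtained. This is possible because $T_g/M=MT_{g+1}\ge2T_{g+1}$ for $g\le G-2$. We obtain an integer $b$ with

$$2/M\le b/K\le3/M,\qquad z_g(b)\ge1-\theta-3/M\quad\text{for all }g<G .$$

Let $k=|S_b|$, so that $b\le k\le b+n'$.

**A better selection.** For $v\in[(b-n')/K,(b+n')/K]$, give weight $v$ to each member of group $G$ and weight $v+\tau$ to every other candidate. These weights lie in $[0,1]$ because $0\le v\le4/M\le\varepsilon$. The selection is $\tau$-fair.

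Its size is at most $b$ at the left endpoint and at least $b+n'$ at the right endpoint. So some $v$ gives size $k$. By (3), this selection gains at least $z_g(b)-M^{-3}$ over $S_b$ in each group $g<G$, and loses at most $M^{-3}$ in group $G$.

**A better set when $\tau\ge\delta_{max}$.** For $g<G$, put $C_g=N_g(b/K+\tau)$. Then $2M\le C_g\le N_g(1-1/M)\le N_g-M$. Choose a multiple $w_g$ of $1/M$ in $[C_g-2/M,\ C_g-1/M]$.

Write $w_g=\lceil w_g\rceil-r/M$ with an integer $0\le r<M$. Select $r$ light and $\lceil w_g\rceil-r$ heavy members of group $g$. These are available because $M\le\lceil w_g\rceil\le N_g-M$, and their utility is $w_g$.

Complete the set to size $k$ with $b'$ members of group $G$. Then $|b'-b|\le n'$. By (3), the shares of this set satisfy

$$N_g\tau-3/M\le N_g(x_g-x_G)\le N_g\tau\qquad(g<G).$$

Since $N_g\tau\ge M^2\delta_{max}\ge1/2\ge3/M$, all shares lie in $[x_G,x_G+\tau]$, and the set is $\tau$-fair. It gains at least $z_g(b)-2/M$ in each group $g<G$, and loses at most $M^{-3}$ in group $G$.

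In both constructions the total gain is at least

$$(G-1)(1-\theta-5/M)-M^{-3}\ge(1-\theta)(G-1)-\varepsilon .\qquad∎$$

**Lemma D.1.** Let $g<G$ and $w=T_g/M$. Every integer interval $[b_0,b_0+2T_g]\subseteq[0,K]$ contains an integer interval of length $w$ on which $z_g\ge1-\theta-3/M$.

*Proof.* When $b$ grows by one, $z_g$ rises by $1/T_g$ and falls by the total probability of the members of $g$ that are added.

**Case I:** No member of $g$ is added between $S_{b_0+w}$ and $S_{b_0+2T_g}$. For $b\in[b_0+2T_g-w,\ b_0+2T_g]$, inequality (4) gives

$$z_g(b)\ge z_g(b_0+w)+2-2/M\ge1-\theta .$$

**Case II:** A member of $g$ is added between $S_{b_1}$ and $S_{b_1+1}$, where $b_0+w\le b_1<b_0+2T_g$. For $b\in[b_1-w,\ b_1]$, inequality (4) and $1/T_g\le M^{-3}$ give

$$z_g(b)\ge z_g(b_1+1)+\Big(1-\frac1M\Big)-\frac{w+1}{T_g}\ge1-\theta-\frac3M .\qquad∎$$

### D.2 Proof of Theorem 7.2

**(a)** Let the sizes be $n_A,n_B$, so that $a_A=1/n_A$ and $a_B=1/n_B$. A prefix with $k_A$ and $k_B$ members of these groups satisfies

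$$n_An_B(x_A-x_B)=k_An_B-k_Bn_A\equiv(k_A+k_B)\,n_B\pmod{n_A+n_B}.$$

Along any ranking, $k_A+k_B$ takes every value from 0 to $n_A+n_B$. Since $n_B$ is coprime to the even number $n_A+n_B$, some prefix has residue $(n_A+n_B)/2$. At that prefix,

$$|x_A-x_B|\ge\frac{n_A+n_B}{2n_An_B}=\frac{a_A+a_B}{2}.$$

For $G=2$, the inequality $\tau<(1-2\theta)\delta_{max}$ says that $\tau+\theta(a_A+a_B)$ is smaller than this value.

**(b)** Group 1 has probabilities $1,\frac12,\frac12$. Group 2 has $M$ candidates with probability 1. Each remaining group has $M$ candidates with probability $\frac12$. Then $\delta_{max}=a_1=\frac12$, $N=2+GM/2$ and $\eta=\frac12-\theta-\tau$.

In a $(\tau,\theta)$-fair ranking, let $S$ and $S'$ be the prefixes just before and just after the best member of group 1. Their shares of group 1 are $\mu-\frac14$ and $\mu+\frac14$, for some $\mu\in\{\frac14,\frac12,\frac34\}$. Every other share $x_g$ is the same in $S$ and $S'$. Fairness at both prefixes gives

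$$|x_g-\mu|\le\tau+\theta\Big(\frac12+\frac1M\Big)-\frac14\le\frac\tau2-\frac\eta2+\frac1M\qquad(g\ge2). \tag{5}$$

We first make the share of group 1 equal to $\mu$ by one exchange. If $\mu\le\frac12$, start from $S'$ and replace the best member of group 1 by an unselected member of that group. If $\mu=\frac34$, start from $S$ and replace a selected member of group 1 by its best member. The utility falls by at most $\frac12$.

Next replace $r=\lfloor\eta M/2\rfloor-1\ge0$ members of group 3 by members of group 2. By (5), all resulting shares lie in $[\mu-\tau/2,\ \mu+\tau/2]$. This interval lies in $[0,1]$ because $\tau<\frac12$, so the required candidates are available.

The new set is $\tau$-fair and has the same size as the prefix we started from. Its utility is larger by at least $(r-1)/2\ge\eta M/4-3/2$. ∎
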